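# Tight Exponential Bounds for Learning Read-Once Formulas over (AND, XOR) and over Symmetric Bases Containing AND and OR

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the number of membership queries needed to identify a read-once formula, without constants, on $n$ variables. Over the basis (AND, XOR) the argument of [Hellerstein, Karpinski, 1990] gives the lower bound $\Omega(2^{n/2}/\sqrt n)$. We prove that the randomized complexity is $\Theta((3/2)^n)$. Over (AND, OR, XOR) it is $\Theta(\varphi^n)$, where $\varphi$ is the golden ratio. More generally, for every basis of symmetric gates that contains AND and OR, finite or infinite, we give an explicit formula for the complexity that is correct up to a factor $2^{o(n)}$. We determine exactly which of these bases need only polynomially many queries. For the remaining finite ones, our randomized bounds match up to a constant factor. Finally, we exhibit a basis for which equivalence queries save at most a constant factor, provided that hypotheses must be constants or read-once formulas over that basis.

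## 1 Introduction

Hellerstein and Karpinski [HK 90] showed that membership queries suffice to learn read-once threshold formulas in polynomial time, and that they do not suffice over the basis (AND, XOR). Their counting argument gives a lower bound of $\Omega(2^{n/2}/\sqrt n)$ queries, against the trivial upper bound $2^n$. In this paper we find how far the negative result can be strengthened, and which symmetric gates can be added to the threshold basis while keeping the number of queries polynomial. As in [HK 90], formulas contain no constants, and no gates other than those of the basis.

Over (AND, XOR) we show that $\Theta((3/2)^n)$ randomized queries are necessary and sufficient.

For a symmetric basis $B$ containing AND and OR, the answer can be read off the gates. Let $G$ range over the gates of $B$ and their duals, other than ANDs. Let $m$ be the number of inputs of $G$, and let $d$ be the least positive number of zeros in an input accepted by $G$. There are exactly two obstacles to learning.

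1. If $G$ rejects the all-ones input, it can be used to build a formula that looks constant. This forces $\Omega(c^n)$ queries, where $c>1$ solves $c^{m/d}=c^{m/d-1}+1$.
2. If $G$ accepts the all-ones input, then below an AND gate it looks like another AND gate. This forces $\Omega\big(\binom nd/\binom md\big)$ queries.

We give an algorithm whose number of queries is within a factor $2^{o(n)}$ of the best of these lower bounds. The factor is polynomial if the supremum of $d/m$ in case 1 is attained, or if case 1 does not occur. For randomized algorithms it is constant if $B$ is finite and case 1 occurs. Some examples follow.

| Basis | Randomized membership queries |
|---|---|
| AND, XOR | $\Theta((3/2)^n)$ |
| AND, OR, not-all-equal on three inputs | $\Theta(c^n)$, $c=1.465\ldots$ |
| AND, OR, XOR | $\Theta(\varphi^n)$, $\varphi=1.618\ldots$ |
| AND, OR, exactly one of three | $\Theta(c^n)$, $c=1.754\ldots$ |
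| all thresholds, XOR of two inputs | $\varphi^n$, up to a polynomial factor |
| all thresholds, XOR of three inputs | polynomial |

Later work on read-once formulas with symmetric gates has mostly allowed equivalence queries. Extending Hancock and Hellerstein [HH 91], Bshouty, Hancock, and Hellerstein [BHH 95] learn these formulas in polynomial time with both kinds of query. This answers a question of [HK 90], provided that hypotheses may use gates outside $B$. In Section 7 we show that the proviso is necessary. Chistikov and Voronenko [CV 10] prove an exponential membership query lower bound for weighted threshold gates, which are not symmetric. The classifications of bases in [D 99] and [tC 26] concern formulas that need not be read-once. To our knowledge, the growth rates above were not known, and the bounds for (AND, XOR) had not been improved.

Several of our tools are borrowed. The lower bounds use the adversary principle of [A 88] and [HK 90]. Biased sampling of read-once formulas was used in [GKS 93]. Justifying assignments, and the method of finding them by walking between assignments, come from [HH 91] and [BHHK 94]. For finite bases, the fact that justifying assignments make learning easy is due to [BHH 95]. We give a separate proof, because we also need the cost for unbounded fan-in. The analysis of a symmetric gate through short substrings of its value string follows [HK 90].

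## 2 Preliminaries

A *symmetric basis* $B$ is a set of nonconstant symmetric boolean functions, each with at least two inputs. When we say that a basis contains AND, OR or XOR, we mean the two-input gates. All formulas are read-once. A formula over $B$ has distinct variables from $\{x_1,\dots,x_n\}$ at its leaves, and need not use them all. We write $V(g)$ for the variables of a subformula $g$, and identify a gate with the subformula below it. Every subformula depends on all its variables.

Let $Q_B(n)$ be the least worst-case number of membership queries with which a deterministic algorithm identifies the function computed by any formula over $B$. Define $R_B(n)$ in the same way for randomized algorithms with success probability at least $2/3$. Only queries are counted. There are $2^{O(n\log n)}$ formulas, so repeating a randomized algorithm, taking the majority answer and fixing the coins gives
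$$R_B(n)\le Q_B(n)\le O(n\log n)\,R_B(n).\tag{1}$$

The *weight* of a gate is the number of its inputs equal to 1. The *string* of an $m$-input gate is $k_0\cdots k_m$, where $k_i$ is its output at weight $i$. A *transition* is a pair $(i,i+1)$ with $k_i\ne k_{i+1}$. The *high weight* is the largest $i$ with $k_i=1$, and the *low weight* is the smallest $i$ with $k_i=0$.

The *dual* of $G$ is $\neg G(\neg x_1,\dots,\neg x_m)$. Let $B^*$ consist of the gates of $B$ and their duals. For a gate $G$ that is not an AND, let $m(G)$ be its number of inputs, and let $d(G)$ be the least $d\ge1$ with $k_{m-d}=1$. Define
$$\sigma(B)=\sup\Big\{\tfrac{d(G)}{m(G)}: G\in B^*,\ G(1,\dots,1)=0\Big\},$$
$$K_B(n)=\max\Big\{\tbinom{n}{d(G)}\Big/\tbinom{m(G)}{d(G)}: G\in B^*\text{ not an AND},\ G(1,\dots,1)=1,\ m(G)\le n\Big\}.$$
If the sets are empty, put $\sigma(B)=0$ and $K_B(n)=1$.

For $0<\sigma\le1$, let $c(\sigma)=1/p$, where $p\in[\frac12,1)$ solves $p+p^{1/\sigma}=1$. Put $c(0)=1$. The function $c$ is a continuous increasing bijection from $[0,1]$ to $[1,2]$, and $c(\frac12)=\varphi$.

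We write $a\oplus W$ for the assignment $a$ with the variables in $W$ flipped. A *walk* from $a$ to $b$ flips the variables on which they differ, one at a time. A *pivot* is a pair $(a,s)$ such that flipping $s$ in $a$ changes $f$; thus $a$ is a justifying assignment for $s$.

A *signed formula* is a formula over $B^*$ whose leaves may be negated. The negation of a signed formula is again one, obtained by dualizing every gate and negating every leaf.

## 3 Learning Read-Once Formulas over a Symmetric Basis

### 3.1 Outline of the algorithm

The algorithm first uses biased random assignments to find a pivot for every variable of the target. It then builds a list of assignments, called a guide, that drives every gate to certain extreme weights. Finally, it repeatedly splits off a subformula, until each piece is simple enough to identify directly. This section develops the subroutines.

### 3.2 Biased assignments

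Let $\mu_p$ set each variable to 1 independently with probability $p$.

**Lemma 1** *Let $p=1/c(\sigma(B))$, and let $g$ be a formula over $B$ with $s$ variables. Under $\mu_p$, $g=1$ with probability at least $p^s$. If $g$ is not a leaf, the same bound holds for the event that its root is at its high weight. Dually, under $\mu_{1-p}$ these bounds hold for the value 0 and the low weight.*

*Proof:* If $\sigma=0$, then $p=1$ and every gate accepts the all-ones input. So let $\sigma>0$, $r=1/\sigma$, and $q=1-p=p^r$. Bernoulli's inequality gives $q=(1-q)^r\ge1-rq$, that is,
$$q/p\ge\sigma.\tag{2}$$

We use induction, the case of a leaf being clear. Let the $i$th child of the root have $s_i$ variables and equal 1 with probability $a_i$. Put $u_i=p^{s_i}\le p$. By induction $a_i\ge u_i$. The child has a falsifying assignment and $q\le p$, so $1-a_i\ge q^{s_i}=u_i^r$.

If the root accepts the all-ones input, its high weight has probability $\prod a_i\ge p^s$. Otherwise its high weight is $m-d$, where $\tau=d/m\le\sigma$. The inequality of the arithmetic and geometric means, together with $\binom md\ge\tau^{-\tau m}$, gives
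$$\Pr[\text{exactly $d$ inputs are }0]\ \ge\ \binom md\prod_i a_i^{1-\tau}(1-a_i)^\tau\ \ge\ \prod_i\psi(a_i),$$
where $\psi(a)=\tau^{-\tau}a^{1-\tau}(1-a)^\tau$.

It remains to show that $\psi\ge u$ on $[u,1-u^r]$ whenever $0<u\le p$. Since $\psi$ is concave, it suffices to check the endpoints:
$$\frac{\psi(u)}u=\Big(\frac{1-u}{\tau u}\Big)^\tau,\qquad \frac{\psi(1-u^r)}u=\tau^{-\tau}(1-u^r)^{1-\tau}u^{r\tau-1}.$$
Both expressions are nonincreasing in $u$, because $r\tau\le1$. At $u=p$ both equal $(q/(\tau p))^\tau$, which is at least 1 by (2).

The dual statement follows because the dual basis has the same $\sigma$. □

**Lemma 2** *Under $\mu_{2/3}$, a formula over (AND, XOR) with $s$ variables equals 1 with a probability in $[(2/3)^s,\,2/3]$.*

*Proof:* Use induction. Suppose the two inputs of the root equal 1 with probabilities $a,b\le2/3$. An AND gate gives $ab$. An XOR gate gives $a(1-b)+b(1-a)$. This is at least $ab$, since $1-a\ge a/2$ and $1-b\ge b/2$. It is at most $2/3$, since it is affine in each argument and its values at the corners of $[0,2/3]^2$ are $0,\frac23,\frac23,\frac49$. □

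Say that a distribution $\mu$ has *rate* $c$ for $B$ if every formula over $B$ with $s$ variables takes each value with probability at least $c^{-s}/2$. By Lemma 1, the even mixture of $\mu_p$ and $\mu_{1-p}$ has rate $c(\sigma(B))$. By Lemma 2, the even mixture of $\mu_{2/3}$ and $\mu_0$ has rate $3/2$ for (AND, XOR).

### 3.3 Finding pivots

Let $f$ be a signed formula and $Y\subseteq V(f)$ nonempty. Let $f_{Y,a}$ be the function of $Y$ obtained by fixing the other variables as in $a$. Call $a$ *$Y$-live* if $f_{Y,a}$ depends on every variable of $Y$. The *$Y$-branches* are the maximal subformulas containing no variable of $Y$. Their values determine $f_{Y,a}$.

Suppose that $r\ge1$ children of a gate meet $Y$, and that $i$ of its other children equal 1 under $a$. The *window* of the gate is $k_i\cdots k_{i+r}$. The windows are the strings of the gates in the projected formula. Hence $a$ is $Y$-live if and only if no window is constant.

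**Lemma 3** *If $a$ is $Y$-live and $a'$ changes the value of exactly one $Y$-branch, then $f_{Y,a'}\ne f_{Y,a}$.*

*Proof:* The window at the parent $u$ of that branch moves by one place, and all other windows stay the same. A nonconstant window differs from its shift. The children of $u$ that meet $Y$ compute nonconstant functions of disjoint sets of variables, so we can give them a total weight at which the two windows differ. The variables of $Y$ outside $u$ can be set to make the output depend on $u$, since the other windows are nonconstant. □

**Lemma 4** *Suppose $\mu$ has rate $c\ge1$ for $B$. With probability at least $5/6$, we can find pivots for all variables of a formula $f$ over $B$, using $n^{O(1)}c^n$ queries. For fixed $c>1$, the number of queries is $O(c^n)$.*

*Proof:* Draw $\lceil6c^n\rceil$ samples from $\mu$. Except with probability $2e^{-3}$, both values of $f$ occur, and a walk gives a first pivot.

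Suppose that pivots $(a^y,y)$ are known for the variables $y$ in a set $Y$ of size $t\ge1$. For a sample $b$, let $b^y$ agree with $a^y$ on $Y$ and with $b$ elsewhere. Perform two tests.

1. For $\lceil2(t+3)c^{n-t}\rceil$ samples $b$ and all $y\in Y$, compare the projections onto $\{y\}$ at $a^y$ and at $b^y$.
2. For $\lceil2(t+3)c^{n/2}\rceil$ samples $b$ and all $y\in Y$, compare these projections along a whole walk from $a^y$ to $b^y$.

At the first difference, a walk locates a flip outside $Y$ that changes the projection. This gives a pivot for a new variable, and we begin the next round. If no difference appears, we stop.

Suppose $Y\ne V(f)$. Let $g$ be a smallest $Y$-branch, and let $y\in Y$ lie below its parent. Then $g$ is also a $\{y\}$-branch. Consider a sample with $g(b)\ne g(a^y)$.

If $g$ is the only $Y$-branch, it has at most $n-t$ variables, and no other $\{y\}$-branch changes between $a^y$ and $b^y$. By Lemma 3, test 1 succeeds on this sample.

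Otherwise $g$ has at most $n/2$ variables, and test 2 succeeds on this sample. Indeed, if the projection has not changed before the step at which $g$ changes, it changes at that step by Lemma 3.

So round $t$ fails with probability at most $e^{-(t+3)}$, and the total failure probability is below $1/6$. The number of queries is $O(c^n)+\sum_{t\le n}O(t^2c^{n-t})+n^{O(1)}c^{n/2}$. □

Taking both ends of every pivot gives a list $J$ of at most $2n$ assignments on which every subformula takes both values. In the rest of Section 3 and in Section 4, $f$ is a signed formula, its variable set $V$ is known, and such a list $J$ is given.

### 3.4 Steer and Survey

Let $a$ be $Y$-live. A variable $z\notin Y$ is a *handle* of $(Y,a)$ if flipping it changes $f_{Y,a}$. This can be tested with $2^{|Y|+1}$ queries. By Lemma 3, it happens exactly when flipping $z$ changes the value of its branch. In that case $a$ is $(Y\cup\{z\})$-live.

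**Lemma 5 (Steer)** *Given a $Y$-live $a$ and $t\in V\setminus Y$, we can find an assignment at which $t$ is a handle and every $Y$-branch has the same value as at $a$. This takes $2^{|Y|}n^{O(1)}$ queries.*

*Proof:* We first *prime* $a$, so that every branch contains a handle. Make one pass for each $b\in J$. In this pass, repeatedly flip a variable outside $Y$ that differs from $b$, is not a handle, and whose flip destroys no handle. Branch values never change, and handles are never lost.

Suppose a branch $g$ ends with no handle, so that it never had one. Flips in $g$ do not affect the handles in other branches, so they were always allowed. The pass for a $b$ with $g(b)\ne g(a)$ would then have changed the value of $g$, a contradiction.

Next we build a table. Its entry for a variable $s$ is an assignment with the original $Y$-branch values at which $s$ is a handle. Start with the handles of the primed assignment. Process each entry $s$ once, as follows. Prime its assignment with respect to $Y\cup\{s\}$, obtaining $e$. The $Y$-branch values are unchanged, and $s$ is a handle of $(Y,e)$. For each handle $s'$ of $(Y\cup\{s\},e)$ that is not yet in the table, make an entry:

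- If $s'$ is a handle of $(Y,e)$, enter $e$.
- Otherwise enter $e\oplus\{s,s'\}$.

To justify the second case, note that $s'$ must lie in the $Y$-branch $g$ containing $s$, since every other $Y$-branch is also a $(Y\cup\{s\})$-branch. Flipping $s$ changes $g$. Flipping $s'$ afterwards must change the projection onto $Y$, because $s'$ changes the projection onto $Y\cup\{s\}$ but has no effect at the old value of $s$. The second flip therefore restores the value of $g$, and $s'$ is a handle at the resulting assignment.

Suppose $t$ never enters the table. Among the entries in its $Y$-branch, choose $s$ with $\mathrm{lca}(s,t)$ deepest. The child of this gate containing $t$ is a $(Y\cup\{s\})$-branch. After $s$ is processed, the table contains a variable of that child. This contradicts the choice of $s$. □

The subroutine *Survey* takes a pivot $(a,s)$. For each set $D\ni s$ of at most six variables, it starts from $a$ and adds the other variables of $D$ one at a time by Steer. This gives a $D$-live assignment. Survey queries the projection onto $D$, and *records* all its further projections onto two or three variables. It uses $n^{O(1)}$ queries.

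**Lemma 6** *Let $(a,s)$ be a pivot, and let $u$ be an $m$-input gate above $s$ whose window for $\{s\}$ is $k_ik_{i+1}$. Let $r\in\{2,3\}$ and $0\le j\le i<j+r\le m$. Let $y_1,\dots,y_r$ lie in distinct children of $u$. Then Survey records a projection*
$$\varepsilon\oplus G'(\ell_1,\dots,\ell_r),$$
*where $G'$ has string $k_j\cdots k_{j+r}$, $\ell_h$ is a literal of $y_h$, and $\varepsilon=f(a)\oplus u(a)$.*

*Proof:* Among the children of $u$ not containing $s$, choose $i-j$ with value 1 and $j+r-1-i$ with value 0. Let $D$ consist of $s$, the $y_h$, and one variable from each chosen child. Then $|D|\le6$.

Steering preserves the values of the children of $u$ that miss $D$, and of the subformulas attached to the path above $u$. So the projection onto $D$ is $\varepsilon\oplus u$, and the window at $u$ covers positions $j,\dots,j+r$. Fix the other variables of $D$ so that the child containing $y_h$ computes a literal of $y_h$, and exactly $j$ of the remaining children of $u$ equal 1. □

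A function depending on both of its two variables has *type* $h\in\{1,2,3\}$ if it has $h$ satisfying assignments. We maintain three graphs $\Gamma_1,\Gamma_2,\Gamma_3$ on $V$. The pair $xz$ is an edge of $\Gamma_h$ if some recorded projection onto $\{x,z\}$ depends on both variables and has a type other than $h$.

We *close* the graphs by running, for each new edge, one more Survey from a pivot inside the projection that produced the edge. This adds $O(n^2)$ surveys in total.

**Lemma 7** *After closing, every component of each $\Gamma_h$ is the variable set of a subformula.*

*Proof:* Let $xz$ be an edge and $u=\mathrm{lca}(x,z)$. Up to negations of the inputs and output, the projection that produced the edge is its window at $u$. By Lemma 6, the additional survey records a projection of the same type for every two variables in distinct children of $u$. So $V(u)$ is connected.

A component with an edge is therefore a union of such sets $V(u)$. The maximal ones are disjoint, and every edge lies within one of them. Hence there is only one. □

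### 3.5 Guides

A *guide* for $f$ is a list $H$ of assignments with the following properties, for every gate $u$.

(G1) Some member makes all inputs of $u$ equal to 1, and some member makes them all 0.

(G2) Suppose that $v=u$, or that $v$ is an ancestor of $u$ and the path from $v$ to the parent of $u$ consists of AND gates. Then some member makes $v=1$ and puts $u$ at its high weight.

(G3) The same holds with OR gates, $v=0$, and the low weight.

A guide for $f$ is also a guide for its negation.

**Lemma 8** *Let $f$ be a formula over $B$, and $c=c(\sigma(B))$. A suitably drawn random list of $O(c^n\log n)$ assignments is a guide with probability at least $5/6$. If $B$ is finite, a guide of polynomial size can be found from the pivots with polynomially many queries.*

*Proof:* Each of the $O(n^2)$ requirements is implied by events of Lemma 1 on disjoint subformulas, all for $\mu_p$ or all for $\mu_{1-p}$. Under the even mixture, each requirement is therefore met with probability at least $c^{-n}/2$. A union bound proves the first statement.

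Let $B$ have largest fan-in $m_0$. For each nonempty set $D$ of at most $m_0$ variables, find a $D$-live assignment by Steer, and include it with every setting of $D$. If $D$ has one variable from each child of $u$, every input pattern of $u$ occurs while the output is sensitive to $u$. In (G2) and (G3), the value of $v$ then equals that of $u$. □

### 3.6 Inspect

A gate is *tight* at an assignment if its inputs are all equal and changing one of them changes its output. Equivalently, the maximal run of equal letters of its string that contains its weight is $\{0\}$ or $\{m\}$. An assignment is *tight* if every gate is tight at it.

The subroutine *Inspect* takes an assignment $b$ with $f(b)=1$. For each $e\in J$ it starts at $b$, and flips variables that differ from $e$ for as long as some such flip keeps $f=1$. It then runs Survey from every pivot at the final assignment.

**Lemma 9** *(a) If $b$ is not tight, Inspect produces an edge of $\Gamma_1$.*

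*(b) If a gate has different weights at two tight assignments, then they differ on every variable below it.*

*Proof:* (a) Let $v$ be a highest gate that is not tight at $b$, and let $\beta=v(b)$. A single flip that changed an input of a proper ancestor of $v$ would change $f$. Hence $v$ keeps the value $\beta$ throughout, and its weight stays in the same run.

Choose $e\in J$ with $v(e)\ne\beta$. At the final assignment $a$, some variable $s$ below $v$ still differs from $e$. So $(a,s)$ is a pivot, and flipping $s$ moves the weight $i$ of $v$ out of its run. This run is neither $\{0\}$ nor $\{m\}$, so $0<i<m$.

By Lemma 6, the nonconstant window $k_{i-1}k_ik_{i+1}$ is recorded, with its middle letter corresponding to $f=1$. The recorded function has at least two satisfying assignments.

(b) The two weights are $0$ and $m$, so every child takes different values at the two assignments. A child that is a gate therefore has different weights, and we continue downwards. □

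## 4 The Algorithm

Consider the pairs $(m(G),d(G))$ with $m(G)\le|V|$ that occur in the definition of $K=K_B(n)$. For each such pair $(m,d)$, fix a family of $d$-subsets of $V$ such that every $m$-subset of $V$ contains one of them. A family of size at most $\lceil nK\rceil$ exists, since that many random $d$-sets fail for a given $m$-set with probability at most $e^{-n}$. Let $\mathcal W$ be the union of these families, so that $|\mathcal W|=O(n^3K)$.

A recorded projection onto $\{x,z,t\}$ *forces $t$ from $\{x,z\}$* if the two settings of $t$ give nonconstant functions that are neither equal nor complementary. The *closure* of a set of variables is obtained by repeatedly adding variables forced from pairs in the set.

The following procedure either identifies $f$ or returns a set $M$ with $1<|M|<|V|$. After every survey it closes the three graphs. If one of them then has a component of such a size, it returns that component at once.

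**Split**$^f(J,H)$

1. If $|V|=1$, identify $f$ with one query and stop.
2. Walk from a fixed member of $H$ to every other member. Run Survey at each step that changes $f$.
3. If $\Gamma_2$ has no edges, use one query to decide between the parity of $V$ and its negation, and stop.
4. If $\Gamma_1$ has no edges:
   - (a) Inspect every $b\in H$ with $f(b)=1$.
   - (b) For each variable $x$ and each value, *keep* one such $b$ that gives $x$ this value, if there is one.
   - (c) For each kept $a$ and each $W\in\mathcal W$, query $a\oplus W$. If the answer is 1, inspect it.
   - (d) Fix a kept $a$. Output the function whose satisfying assignments are the $a\oplus U$, where $U$ is a possibly empty union of minimal members of $\{W\in\mathcal W:f(a\oplus W)=1\}$. Stop.
5. If $\Gamma_3$ has no edges, perform step 4 for $\neg f$, negating any function it outputs, and stop.
6. Group together any two variables whose closure is not $V$. If a group has at least two members, return it.
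7. Identify $f$ as a single gate whose inputs are literals.

## 5 Correctness and Complexity

**Lemma 10** *Suppose $\sigma(B)<1$ and $H$ is a guide. Then Split either identifies $f$, or returns the variable set of a proper subformula with at least two variables. It uses $n^{O(1)}(|H|+K_B(n))$ queries.*

*Proof:* The query bound follows because at most $2n$ assignments are kept. A returned component is correct by Lemma 7. So suppose that no component is returned. Each graph is then, after every closing, either edgeless or connected.

Let $u$ be the root, or any gate all of whose proper ancestors have alternating strings. The output is always sensitive to $u$. By (G1), the walks of step 2 take the weight of $u$ through every value from $0$ to $m$, so each transition of $u$ is surveyed. Lemma 6 gives the following.

(∗) Every nonconstant substring of length 3 or 4 of the string of $u$ is recorded, for every pair or triple, respectively, of variables in distinct children of $u$.

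**Case 1: $\Gamma_2$ has no edges.** Suppose some gate has a non-alternating string, and take a highest one. Its string has a substring of length 3 that is neither constant nor alternating. By (∗), this gives an edge of $\Gamma_2$, a contradiction. So every gate is a parity or its negation, and step 3 is correct.

**Case 2: $\Gamma_1$ has no edges after step 2.** By (∗), all nonconstant substrings of length 3 at the root have type 1. No edge of $\Gamma_1$ can ever join different children of the root, so $\Gamma_1$ cannot become connected. It therefore remains edgeless. By Lemma 9(a), every inspected assignment is tight.

Write $f$ as the conjunction of its maximal subformulas whose roots are not AND gates. There may be just one. Let $u$ be the root of one of them that is not a leaf, and let it have $m$ inputs.

By (G2), some $b\in H$ satisfies $f$ and puts $u$ at its high weight. As $b$ is tight, this weight is $0$ or $m$. If it were 0, then $u$ would be a NOR gate and $\sigma(B)$ would be 1. So it is $m$, and $u$ is one of the gates counted in $K_B(n)$.

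Some kept $a$ agrees with $b$ on a variable below $u$. By Lemma 9(b), $u$ has weight $m$ at $a$. Let $S$ contain one variable from each child of $u$, and choose $W\in\mathcal W$ with $W\subseteq S$ and $|W|=d(u)$. Since $a$ is tight, each variable of $W$ flips its own child of $u$. Thus $u$ has weight $m-d(u)$ at $a\oplus W$, and $f(a\oplus W)=1$.

This assignment is inspected, so it is tight. Hence $d(u)=m$, and $u$ has the string $10\cdots01$. By Lemma 9(b), $V(u)=W$, so the children of $u$ are leaves.

It follows that $f$ is a conjunction of literals and of all-equal gates on literals, and the variable set of each such gate belongs to $\mathcal W$. The satisfying assignments are obtained from any one of them by flipping a union of these sets. A kept assignment exists, by (G2) for the root. So step 4(d) is correct.

**Case 3: $\Gamma_3$ has no edges.** This is Case 2 for $\neg f$.

**Case 4: all three graphs are connected.** Each graph has an edge between different children of the root. So the nonconstant substrings of length 3 at the root do not all have the same type. In particular $m\ge3$, the string does not alternate, and $k_1,\dots,k_{m-1}$ are not all equal.

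We claim that the string has a substring of length 4 outside the three families
$$\{0101,1010\},\qquad\{0000,0001,1000\},\qquad\{1111,1110,0111\}.$$
Suppose not. Consecutive substrings share three letters, so they all lie in the same family. Then the string alternates, or its interior letters are all 0, or they are all 1. This proves the claim.

For a substring outside these families, its two substrings of length 3 are nonconstant, unequal and not complementary. By (∗), any two variables in distinct children of the root force every variable of every other child. Since $m\ge3$, their closure is $V$.

On the other hand, two variables of a subformula $g$ cannot force a variable outside $g$, because their effect on $f$ passes through the single output of $g$. So the groups of step 6 are exactly the children of the root.

If all these children are leaves, we reach step 7. The root string does not alternate, so by (∗) each pair of variables has a recorded projection of type 1 or 3. At the unique input where this projection takes its minority value, the two literals are equal. This determines the relative signs of all leaves. Then $m+1$ further queries determine $f$. □

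**Theorem 1** *Let $B$ be a symmetric basis and $c=c(\sigma(B))$.*

*(a) $Q_B(n)\le n^{O(1)}\,(c^n+K_B(n))$.*

*(b) If $B$ is finite and $c>1$, then $R_B(n)=O(c^n)$.*

*(c) For $B=$ (AND, XOR), $R_B(n)=O((3/2)^n)$.*

*Proof:* If $\sigma(B)=1$, query all $2^n$ assignments. Otherwise obtain $V$ and $J$ by Lemma 4, obtain a guide $H$ by Lemma 8, and run Split.

Suppose Split returns $M=V(g)$. A walk between members of $J$ gives a pivot, and Steer then gives a pivot for a variable of $M$. Fixing the variables outside $M$ as in that pivot gives an oracle for a function $g'\in\{g,\neg g\}$. Learn $g'$ recursively, using the restrictions of $J$ and $H$ to $M$.

Now replace $g$ by a literal of a new variable $y$ that stands for $g'$. Since $g'$ is known, a query to the resulting signed formula takes one query to $f$. In each assignment of $J$ and $H$, replace the part on $M$ by the value of $g'$. All remaining gates keep their inputs, so both lists keep their properties. Learn this formula recursively.

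Each split divides the gates into two nonempty parts, so there are fewer than $2n$ calls to Split. We halt the algorithm if it exceeds its query bound, which can happen only if a random step has failed. It succeeds with probability at least $2/3$. Together with (1), this proves (a).

If $B$ is finite, then $K_B(n)$ is polynomial, and we use the polynomial guide of Lemma 8. Everything after Lemma 4 then takes polynomially many queries. This proves (b). Using the distribution of rate $3/2$ in Lemma 4 proves (c). □

## 6 Lower Bounds

### 6.1 The adversary

**Lemma 11** *Let $g$ be any boolean function. Suppose a random formula $f$ over $B$ never computes $g$, but $\Pr[f(a)\ne g(a)]\le\epsilon$ for each assignment $a$. Then an algorithm making $T$ membership queries identifies $f$ with probability at most $(T+1)\epsilon$.*

*Proof:* Fix the coins, and consider the run in which the queries are answered according to $g$. Except with probability $T\epsilon$, the run on $f$ is this same run. Its output is correct with probability at most $\epsilon$: either the output is $g$, or it differs from $g$ at a fixed assignment. □

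Thus $R_B(n)\ge\frac2{3\epsilon}-1$ and $Q_B(n)\ge\frac1\epsilon-1$.

### 6.2 The basis (AND, XOR)

The hard formulas of [HK 90] are conjunctions of XORs along a perfect matching. It is better to leave about a third of the variables unmatched, and to vary their number.

**Theorem 2** *For $B=$ (AND, XOR), we have $R_B(n)=\Theta((3/2)^n)$ and*
$$(1-o(1))(3/2)^n\le Q_B(n)\le O(n\log n)\,(3/2)^n.$$

*Proof:* Let
$$Z=\sum_{0\le j\le n/2}\binom nj2^{-j}=(3/2)^n\Pr[\mathrm{Bin}(n,\tfrac13)\le n/2]=(1-o(1))(3/2)^n.$$
Choose $j\le n/2$ with probability $\binom nj2^{-j}/Z$, and choose $j$ disjoint pairs of variables uniformly at random. Let $f$ be the conjunction of the XORs of these pairs and of all the remaining variables.

The formula has $2^j$ satisfying assignments, each with exactly $j$ zeros. By symmetry, a fixed assignment with $j\le n/2$ zeros satisfies $f$ with probability
$$\frac{\binom nj2^{-j}}Z\cdot\frac{2^j}{\binom nj}=\frac1Z.$$
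An assignment with more zeros never does. Apply Lemma 11 with $g=0$. The upper bounds follow from Theorem 1(c) and (1). □

### 6.3 Bases containing AND and OR

**Theorem 3** *Let $B$ be a symmetric basis containing AND and OR.*

*(a) $R_B(n)\ge\frac23K_B(n)-1$.*

*(b) For every $G\in B^*$ with $G(1,\dots,1)=0$, we have $R_B(n)=\Omega\big(c(d(G)/m(G))^n\big)$, with a constant depending on $G$.*

*Proof:* Dualizing the basis does not change $R_B$, and it exchanges AND and OR. So we may assume that the gate $G$ in question belongs to $B$. Write $m=m(G)$ and $d=d(G)$.

(a) Let $G$ be counted in $K_B(n)$. Choose a random $m$-set $S$ of variables. Let $f$ be the conjunction of $G(S)$ with all the other variables, and let $g$ be the conjunction of all $n$ variables. Then $f\ne g$.

The two functions can differ at an assignment only if it has $z\ge d$ zeros, all of them in $S$. For a fixed assignment, this has probability $\binom mz/\binom nz\le\binom md/\binom nd$. Apply Lemma 11.

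(b) If $d=m$, then $G$ is a NOR gate. Every conjunction of $n$ literals, at least $m$ of them negative, is then expressible over $B$. Apply Lemma 11 to a uniformly random one, with $g=0$. This gives $\Omega(2^n)$.

Suppose $d<m$. Let $p=1/c(d/m)$ and $q=1-p$, so that $q^d=p^m$. Put
$$\ell=\Big\lfloor\frac{qn}{dp+mq}\Big\rfloor,\qquad h=n-m\ell,\qquad s=d\ell,\qquad t=h+s.$$
The numbers $h$, $s$ and $n-t$ are all $\Theta(n)$. Also $\delta=s-qt=\ell(dp+mq)-qn$ satisfies $|\delta|\le m$.

Partition the variables at random into a set $A_0$ of size $h$ and sets $A_1,\dots,A_m$ of size $\ell$. Let
$$f=\mathrm{AND}(A_0)\ \wedge\ G\big(\mathrm{OR}(A_1),\dots,\mathrm{OR}(A_m)\big).\tag{3}$$
If an assignment satisfies $f$, then it is 1 on $A_0$ and 0 on at least $d$ of the other sets. Fix an assignment with $z$ zeros. It satisfies $f$ with probability at most $\binom mdP$, where
$$P=\binom{n-t}{z-s}\Big/\binom nz.$$

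If $P\ne0$, then $s\le z\le n-h$, so $\theta=z/n$ is bounded away from 0 and 1. We have the identity
$$P=\theta^s(1-\theta)^h\,\frac{\Pr[\mathrm{Bin}(n-t,\theta)=z-s]}{\Pr[\mathrm{Bin}(n,\theta)=z]}.$$
By Stirling's formula, the numerator is $O(n^{-1/2})$. The denominator is the probability of the mean, which is $\Omega(n^{-1/2})$. Moreover,
$$\theta^s(1-\theta)^h\le\Big(\frac st\Big)^s\Big(\frac ht\Big)^h=q^sp^h\Big(1+\frac\delta{qt}\Big)^s\Big(1-\frac\delta{pt}\Big)^h\le q^sp^h\,e^{\delta^2/(pqt)}.$$
Finally, $q^sp^h=p^{m\ell+h}=p^n$. So every assignment satisfies $f$ with probability $O(p^n)$. Apply Lemma 11 with $g=0$. □

In the following three corollaries, $B$ is a symmetric basis containing AND and OR, and $c=c(\sigma(B))$.

**Corollary 3.1** *We have*
$$2^{-o(n)}\,(c^n+K_B(n))\ \le\ R_B(n)\ \le\ Q_B(n)\ \le\ n^{O(1)}(c^n+K_B(n)).$$
*If $\sigma(B)=0$, or the supremum defining it is attained, then $2^{-o(n)}$ can be replaced by a positive constant. If $B$ is finite and $\sigma(B)>0$, then $R_B(n)=\Theta(c^n)$.*

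*Proof:* Combine Theorems 1 and 3 with the continuity of $c(\cdot)$. □

**Corollary 3.2** *Polynomially many membership queries suffice for $B$ if and only if every gate of $B$ rejects the all-zeros input and accepts the all-ones input, and $d(G)$ is bounded on $B^*$. This holds for both deterministic and randomized algorithms.*

*Proof:* The first condition says that $\sigma(B)=0$. It is necessary by Theorem 3(b). When it holds, each gate $G\in B^*$ other than an AND gives $K_B(n)=\Omega(n^{d(G)})$, so $d(G)$ must be bounded. Conversely, if $d(G)\le d_0$ throughout, then $K_B(n)\le n^{d_0}$ and Theorem 1(a) applies. □

Let $\omega$ be the upper limit of $d(G)/m(G)$, as $m(G)\to\infty$, over the gates of $B^*$ that accept the all-ones input and are not ANDs. Put $\omega=0$ if there are only finitely many. Let $\lambda(x)=x(1-x)^{(1-x)/x}$, with $\lambda(0)=0$ and $\lambda(1)=1$.

**Corollary 3.3** *We have*
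$$\limsup_{n\to\infty}Q_B(n)^{1/n}=\max\{c,\ 1+\lambda(\omega)\}.$$
*Every real number in $[1,2]$ is the limit of $Q_B(n)^{1/n}$ for some such basis.*

*Proof:* We have $\lambda(x)=2^{-H_2(x)/x}$, where $H_2$ is the binary entropy function. Hence $\lambda$ is continuous and increasing. For a gate with parameters $m$ and $d$, write $\lambda=\lambda(d/m)$. The usual entropy bounds give $\lambda^{-d}/(m+1)\le\binom md\le\lambda^{-d}$. For $n\ge m$, it follows that
$$\binom nd\lambda^d\ \le\ \binom nd\Big/\binom md\ \le\ (n+1)(1+\lambda)^n.$$
For any $\eta>0$, only finitely many of the gates have $d/m>\omega+\eta$, and these contribute a polynomial to $K_B(n)$. So $\limsup K_B(n)^{1/n}\le1+\lambda(\omega)$.

Conversely, take $n=\lceil d(1+\lambda)/\lambda\rceil$. This is at least $m$, because $\lambda\le d/m$. For this $n$, the term $\binom nd\lambda^d$ is the largest in the expansion of $(1+\lambda)^n$, so it is at least $(1+\lambda)^n/(n+1)$. If $\omega>0$, gates with $m\to\infty$ and $d/m\to\omega$ give the reverse inequality. If $\omega=0$, it is trivial. Now apply Corollary 3.1.

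For the last statement, let $0<\sigma\le1$. Add to AND and OR the gates "exactly $m-d$ of $m$", for all $0<d<m$ with $d/m\le\sigma$. This basis has $\sigma(B)=\sigma$ and $K_B(n)=O(n^2)$, so the limit is $c(\sigma)$. The basis (AND, OR) gives the limit 1. □

## 7 Equivalence Queries and Learnability

The uniqueness theorem of [HK 90] concerns symmetric bases that contain no monotonically decreasing gate, no complementary pair of gates, and no negated XOR. That paper asks whether every such basis can be learned in polynomial time with membership and equivalence queries. By [BHH 95] the answer is yes if hypotheses may use all symmetric gates. We show that it is no if they must remain in the class. As usual, the counterexamples may be chosen adversarially.

Let $Th_2^4$ be the gate "at least two of four". The basis $B_0=(\mathrm{AND},\mathrm{OR},\mathrm{XOR},Th_2^4)$ satisfies the conditions above, since all its gates reject the all-zeros input.

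**Theorem 4** *Suppose that every equivalence query must be a constant function or a constant-free read-once formula over $B_0$. Then the randomized complexity of learning read-once formulas over $B_0$, counting membership and equivalence queries together, is $\Theta(\varphi^n)$.*

*Proof:* The basis is finite and $\sigma(B_0)=1/2$. By Theorem 1(b), $O(\varphi^n)$ membership queries suffice.

Let $g$ be the majority of $x_1,x_2,x_3$. It is not an allowed hypothesis. A formula for $g$ would have exactly three leaves, and so would consist of two binary gates. One variable would then enter the root directly. Its two settings would give functions that, if both nonconstant, are equal or complementary. For $g$ they are AND and OR.

Let $f'$ be the random formula (3) on the other $n-3$ variables, with $G=\mathrm{XOR}$. Let the target be $f=Th_2^4(x_1,x_2,x_3,f')$. It never equals $g$, and it differs from $g$ only where $f'=1$. At any fixed assignment this has probability $O(\varphi^{-n})$.

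For each allowed hypothesis, fix an assignment on which it differs from $g$. The teacher returns that assignment whenever $f$ agrees with $g$ on it. Each query of either kind is now associated with one assignment, and its answer is fixed unless $f$ and $g$ differ there. The proof of Lemma 11 applies unchanged and gives $\Omega(\varphi^n)$ queries. □

## 8 Open Problems

For (AND, XOR), and for finite symmetric bases with $\sigma(B)>0$ that contain AND and OR, our deterministic bounds differ by a factor $O(n\log n)$. We do not know whether this factor can be removed.

Theorem 1(a) holds for every symmetric basis, but without OR it need not be tight. For (AND, XOR) it gives the growth rate $\varphi$, whereas the true rate is $3/2$. It remains to find the growth rate for the other symmetric bases that lack AND or OR, and for bases whose gates are not symmetric.
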